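\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\DK}{\Delta^K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A short proof of adaptive regret bounds for resource allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unit budget is split, round after round, among $K$ resources with concave returns, and only noisy marginal returns are observed. Fontaine, Mannor and Perchet showed that the average regret over $T$ rounds can be made of order $T^{-\min(\beta,2)/2}$, up to logarithmic factors, without knowing the \L ojasiewicz exponent $\beta$ of the problem. Their proof nests binary searches along a tree. We give a short, self-contained proof based on a different algorithm: multiplicative weights, restarted on epochs of doubling length. It consists of three elementary lemmas and one linear recursion, and it uses no concentration inequality. It also replaces the factor $\log(T)^{\log_2 K}$ of the original bounds by $\log(KT)$, and it does not need smoothness.
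\end{abstract}

\noindent\textbf{Keywords:} resource allocation, adaptive regret bounds, \L ojasiewicz inequality, multiplicative weights

\section{Introduction}

In sequential resource allocation, a decision maker shares a fixed budget among $K$ resources at each of $T$ rounds. The return of each resource is an unknown concave function of what it receives, and the feedback is a noisy measurement of the marginal returns. Every round counts towards the regret, so good allocations have to be played while the best one is still being learned. How fast this can be done depends on how flat the total return is near its maximum, which is not known in advance.

\citet{FMP} measure this flatness by the exponent $\beta$ of a \L ojasiewicz inequality, imposed at each node of a binary tree over the resources. Their main theorem, which opens their Section~4, gives one algorithm whose average regret is $\widetilde O(T^{-\beta/2})$ for $\beta\le2$ and $\widetilde O(1/T)$ for $\beta>2$. They also show that these exponents are optimal. Their algorithm runs a noisy binary search at every node, and each search calls those below it to estimate a derivative. The analysis follows precisions, sample counts and regrets through this recursion, and then solves a constrained maximization problem. Each level of the tree costs a factor $\log T$. We know of no later proof of this theorem.

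Adaptive rates have been obtained under other hypotheses. \citet{JN} use restarts to adapt to uniform convexity, for the error of the final point. \citet{VSZ} bound the regret in dimension one. \citet{KGE} adapt to a Bernstein condition, which refers to one fixed optimum and can fail here when the optimum is not unique. The work closest to ours is that of \citet{GW}. Their algorithm SABOA restarts exponential weights on doubling epochs, using a grid built from the average of the previous epoch. Its analysis combines a growth condition of \L ojasiewicz type with a Bernstein or weak exp-concavity condition. We borrow this restart scheme. A related use of averaged iterates appears in \citet{CB}.

Our other tools are also known. The update is the exponential form \citep{Win,KE} of Prod \citep{CMS}. Putting almost all the initial weight on a default expert, so as to have almost no regret against it, comes from \citet{EKMW} and \citet{SNL}. Running one learner per action is the device of \citet{BM}; see \citet{HLLZ} for comparator-adaptive versions. Our comparator is given by the variational principle of \citet{Eke}, used as in the theory of error bounds \citep{AC}. We prove everything that we use.

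\medskip
\noindent\textbf{Overview of the argument and organization of the paper.}
Each epoch starts from the average $y$ of the allocations of the previous epoch. The share $y_i$ of resource $i$ is handed to a learner that may send it elsewhere but strongly prefers to leave it in place. Against any allocation $u$, the regret is then essentially proportional to the amount of budget that must be moved to turn $y$ into $u$. We compare with a nearby $u$ whose marginal returns are almost equal, rather than with an optimum. This shows that each epoch divides the suboptimality by four, up to the suboptimality of such almost balanced allocations. The \L ojasiewicz inequality bounds the latter, and this deterministic step is the only place where the tree appears.

Our contribution is this combination. It needs no stopping time, confidence interval or envelope theorem, no induction on regrets, and no separate treatment of $K=2$. Two points about its relation to the original statement should be made clear. First, we prove the guarantee of \citet{FMP} for a new algorithm, which has the same inputs ($K$ and $T$) and the same feedback. We make no claim about the nested search itself. Second, their bounds with a universal constant presuppose gradients of unit size, as in the sampling lemma of their Section~3.1. Without some such normalization no algorithm satisfies them (Section~\ref{sec:scale}). We treat every scale, and at unit scale we recover their bounds with the same dependence on all parameters and no additional term.

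Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} gives the theorem, the algorithm and the steps of the proof. These steps are proved in full in Appendices~\ref{app:class} and~\ref{app:algo}.

\section{Model and Assumptions}\label{sec:model}

\subsection{Problem setting}

Let $K\ge2$ and $T\ge3$, and let $\DK$ be the probability simplex of $\mathbb R^K$. Logarithms are natural unless a base is shown. An allocation $x\in\DK$ earns $F(x)=\sum_k f_k(x_k)$.

\begin{assumption}\label{ass}
Each $f_k:[0,1]\to\mathbb R$ is concave and differentiable, with $f_k(0)=0$ and $0\le f_k'\le L$, where $L>0$.
\end{assumption}

At round $t$ the decision maker plays $x^{(t)}\in\DK$ and observes $g^{(t)}=\nabla F(x^{(t)})+\zeta^{(t)}$. The noise $\zeta^{(t)}$ is bounded and has mean zero given the past. The gap of an allocation, the largest gap and the average regret are
\[
r(x)=\max_{\DK}F-F(x),\qquad D=\max_{\DK}r,\qquad R(T)=\frac1T\sum_{t=1}^T r(x^{(t)}).
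\]
The function $r$ is convex and non-negative. Since $0\le F\le L$, we have $D\le L$.

We call \emph{scale} any number $\Lambda\ge1$ such that, for all $i,k,t$ and all $x\in\DK$,
\begin{equation}\label{eq:scale}
|f_k'(x_k)-f_i'(x_i)|\le\Lambda\qquad\text{and}\qquad|\zeta_k^{(t)}-\zeta_i^{(t)}|\le2\Lambda .
\end{equation}
For noise in $[-1,1]$ one can always take $\Lambda=\max(1,L)$. The sampling lemma of \citet{FMP} takes both the difference of derivatives and its noise in $[-1,1]$, which gives $\Lambda=1$.

\subsection{The complexity class}

Add null functions to $f_1,\dots,f_K$ until there are $2^{\lceil\log_2K\rceil}$ of them, and place them at the leaves of a complete binary tree. We identify a node $v$ with the set of leaves below it. A leaf $k$ has the label $H_k=f_k$. A node $v$ with children $v'$ and $v''$ has the label
\[
H_v(\tau)=\max_{0\le z\le\tau}G_{v,\tau}(z),\qquad\text{where}\quad G_{v,\tau}(z)=H_{v'}(z)+H_{v''}(\tau-z),\quad\tau\in[0,1].
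\]
Thus $H_v(\tau)$ is the maximum of $\sum_{k\in v}f_k(u_k)$ over $u\ge0$ with $\sum_{k\in v}u_k=\tau$. In particular $H_v$ and $G_{v,\tau}$ are concave. The following condition is that of \citet{FMP}, except that we need it for one tree only.

\begin{definition}\label{def:loj}
The family $\{f_1,\dots,f_K\}$ satisfies the \emph{inductive \L ojasiewicz inequality} with parameters $\beta\ge1$ and $c>0$ if, for every internal node $v$ and all $0\le z\le\tau\le1$ with $\tau>0$,
\[
H_v(\tau)-G_{v,\tau}(z)\le c\,|G_{v,\tau}'(z)|^\beta .
\]
Derivatives are one-sided at endpoints. At the root, only $\tau=1$ is required.
\end{definition}

We use this condition through a single consequence. Define the \emph{spread} $s(x)$ of an allocation, and the worst gap at spread at most $\theta>0$, by
\[
s(x)=\max_k f_k'(x_k)-\min_{i:\,x_i>0}f_i'(x_i),\qquad
\omega(\theta)=\sup\{r(x):x\in\DK,\ s(x)\le\theta\}.
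\]
The spread is the best marginal gain from moving budget between two resources. It is the analogue of the violating-pair criterion of \citet{KSBM}, and it vanishes at an optimum. Note that $\omega\le D\le L$, and that $\omega(\theta)=D$ for $\theta\ge\Lambda$.

\begin{lemma}\label{lem:tree}
Under Definition~\ref{def:loj}, $r(x)\le2Kc\,s(x)^\beta$ for all $x\in\DK$. Hence $\omega(\theta)\le\min(L,\,2Kc\,\theta^\beta)$.
\end{lemma}

The proof is a telescoping sum over the tree; see Appendix~\ref{app:class}.

\section{Stochastic Gradient Feedback for $K\ge2$ Resources}\label{sec:main}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{ass} holds, together with the inductive \L ojasiewicz inequality with parameters $\beta\ge1$ and $c>0$. Algorithm~\ref{alg}, which is given only $K$ and $T$, satisfies, for a universal constant $\kappa$,
\begin{align*}
\text{if }\beta>2:\qquad&\E R(T)\le\kappa\,\frac{c^{2/\beta}L^{1-2/\beta}}{1-2^{2/\beta-1}}\,K\,\frac{\Lambda^4\log(KT)}{T};\\
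\text{if }\beta\le2:\qquad&\E R(T)\le\kappa\,cK\left(\frac{\Lambda^4\log(KT)\log T}{T}\right)^{\beta/2}.
\end{align*}
\end{theorem}

The bounds of \citet{FMP} follow.

\begin{corollary}\label{cor}
At scale $\Lambda=1$, under the same hypotheses and for a universal constant $\kappa$,
\begin{align*}
\text{if }\beta>2:\qquad&\E R(T)\le\kappa\,\frac{c^{2/\beta}L^{1-2/\beta}}{1-2^{2/\beta-1}}\,K\,\frac{\log(T)^{\log_2K}}{T};\\
\text{if }\beta\le2:\qquad&\E R(T)\le\kappa\,cK\left(\frac{\log(T)^{\log_2(K)+1}}{T}\right)^{\beta/2}.
\end{align*}
At an arbitrary scale these bounds hold with $\kappa\Lambda^4$ in place of $\kappa$. If $K\ge3$, they also hold with $\kappa$ itself for all sufficiently large $T$.
\end{corollary}

Indeed, $P=\log(T)^{\log_2K}$ satisfies $P\ge\log T$ and $P\ge\log P\ge\log_2(K)\log\log3\ge\frac18\log K$. Therefore $\log(KT)\le9P$. If $K\ge3$, then moreover $\log(KT)/P\to0$ as $T\to\infty$.

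\subsection{Description of the algorithm}

Let $\bar x=(1/K,\dots,1/K)$ and
\[
\ell=2\log(KT),\qquad M=\lfloor\log_2T\rfloor,\qquad\eta_m=\sqrt{\ell/2^m}.
\]
Epoch $m$ has $2^m$ rounds and an anchor $y\in\DK$. The probability vector $p_i^{(t)}$ says how the share $y_i$ is redistributed at round $t$. A fraction $1/T$ of the budget is always spread uniformly.

\begin{algorithm}[ht]
\caption{Restarted multiplicative weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE number of resources $K$, horizon $T$ (stop after round $T$)
\STATE $y\leftarrow\bar x$
\FOR{$m=0,\dots,M$}
\STATE $w_{ii}\leftarrow1$ for all $i$, and $w_{ik}\leftarrow e^{-\ell}$ for all $k\ne i$
\FOR{$t=2^m,\dots,2^{m+1}-1$}
\STATE $p_i^{(t)}\leftarrow(w_{i1},\dots,w_{iK})/\sum_kw_{ik}$ for all $i$, and $q^{(t)}\leftarrow\sum_iy_i\,p_i^{(t)}$
\STATE play $x^{(t)}=(1-1/T)\,q^{(t)}+\bar x/T$ and observe $g^{(t)}$
\STATE $w_{ik}\leftarrow w_{ik}\exp(\xi_{ik}-\xi_{ik}^2)$ for all $i,k$, where $\xi_{ik}=\eta_m\bigl(g_k^{(t)}-g_i^{(t)}\bigr)$
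\ENDFOR
\STATE $y\leftarrow$ average of the allocations $x^{(t)}$ of epoch $m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the analysis we let the last epoch run to its end, with zero noise after round $T$. This only adds non-negative gaps.

\subsection{Main steps of the proof of Theorem~\ref{th:main}}

Let $d(u,y)=\frac12\|u-y\|_1$ be the amount of budget that must be moved to turn $y$ into $u$. Apart from a negligible term, an epoch pays only for this amount.

\begin{lemma}\label{lem:weights}
Consider an epoch with anchor $y$, length $n$ and step size $\eta=\sqrt{\ell/n}\le1/(6\Lambda)$. For every $u\in\DK$, summing over the rounds of the epoch,
\[
\frac1n\sum_t\la g^{(t)},u-q^{(t)}\ra\le10\Lambda^2\eta\,d(u,y)+\frac{\eta}{KT^2}.
\]
\end{lemma}

Next, an allocation with a small gap is close to one with a small spread.

\begin{lemma}\label{lem:near}
For all $y\in\DK$ and $\theta>0$, there is $u\in\DK$ with $s(u)\le\theta$ and $\theta\,d(u,y)\le r(y)$.
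\end{lemma}

With $\theta=40\Lambda^2\eta$, this comparator makes the main term of Lemma~\ref{lem:weights} at most $r(y)/4$. We therefore set
\[
\theta_m=40\Lambda^2\eta_m=\sqrt{B/2^m},\qquad\text{where}\quad B=3200\,\Lambda^4\log(KT).
\]

\begin{proposition}\label{prop:rec}
Let $\rho_m$ be the expected average of $r(x^{(t)})$ over epoch $m$, and let $\rho_{-1}=D$. For $0\le m\le M$,
\[
\rho_m\le\frac{\rho_{m-1}}4+\omega(\theta_m)+\frac{2D}T .
\]
\end{proposition}

These three statements are proved in Appendix~\ref{app:algo}. To sum the recursion, put $\Sigma=\sum_{m=0}^M2^m\rho_m$ and $\Omega=\sum_{m=0}^M2^m\omega(\theta_m)$. Since $\sum_{m=0}^M2^m\le2T$, we get $\Sigma\le D/4+\Sigma/2+\Omega+4D$. Moreover $D=\omega(\theta_0)\le\Omega$, because $\theta_0\ge\Lambda$. Hence $\Sigma\le11\,\Omega$, and
\begin{equation}\label{eq:master}
\E R(T)\le\frac{\Sigma}{T}\le\frac{11\,\Omega}T=\frac{11}T\sum_{m=0}^M2^m\,\omega\Bigl(\sqrt{B/2^m}\Bigr).
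\end{equation}
This bound holds without any \L ojasiewicz inequality, which explains why the algorithm is adaptive. Theorem~\ref{th:main} follows by inserting Lemma~\ref{lem:tree} and evaluating the sum (Appendices~\ref{app:large} and~\ref{app:small}).

\subsection{A lower bound: the scale cannot be ignored}\label{sec:scale}

No algorithm satisfies the displayed bounds of Corollary~\ref{cor} with a single constant $\kappa$ for all $L$ and $T$. Take $f_j(x)=Lx$ for one index $j$, and $f_k=0$ for $k\ne j$. In any tree, each $G_{v,\tau}$ is constant or affine with slope $\pm L$, so Definition~\ref{def:loj} holds with $c=L^{1-\beta}$. For fixed $K$, $T$ and $\beta$, the two right-hand sides are proportional to $1/L$ and $L^{1-\beta}$, and they stay bounded as $L\to\infty$. However, the first allocation does not depend on $j$. For some $j$ we thus have $\E x_j^{(1)}\le1/2$, and then $\E R(T)\ge L/(2T)$. Some dependence on the scale is therefore necessary. We do not claim that ours is the best one.

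\subsection{The case of linear resources}

Let $f_k(x)=\alpha_kx$ with slopes not all equal, and let $\gamma$ be the smallest positive value of $\max_j\alpha_j-\alpha_k$. Then $r(x)\le s(x)$, and $r(x)=0$ whenever $s(x)<\gamma$. So $\Omega\le\sum_{m:\,\theta_m\ge\gamma}B/\theta_m\le4B/\gamma$. By~\eqref{eq:master}, the average regret is $O\bigl(\Lambda^4\log(KT)/(\gamma T)\bigr)$. This is the gap-dependent rate that \citet{FMP} derive for two resources.

\section{Conclusion}

The adaptive rates of \citet{FMP} follow from one recursion between consecutive epochs of a multiplicative weights algorithm. The tree that defines the complexity class plays no role in the algorithm, and for this reason the power of $\log T$ no longer grows with $K$. Inequality~\eqref{eq:master} also turns any other bound on the gap in terms of the spread into a regret bound for the same algorithm.

\appendix

\section{The complexity class: proof of Lemma~\ref{lem:tree}}\label{app:class}

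\begin{proof}
Fix $x\in\DK$ and write $s(x)=b-a$, with $b=\max_kf_k'(x_k)\ge0$ and $a=\min_{i:\,x_i>0}f_i'(x_i)$. Give budget $0$ to the added null functions, which changes neither $a$ nor $b$. For a node $v$, let $x_v=\sum_{k\in v}x_k$. We claim that, for $h\ge0$ and whenever the arguments lie in $[0,1]$,
\begin{equation}\label{eq:slopes}
H_v(x_v+h)\le H_v(x_v)+bh\qquad\text{and}\qquad H_v(x_v-h)\le H_v(x_v)-ah.
\end{equation}
For the first inequality, take $u$ attaining $H_v(x_v+h)$. Remove a total of $h$ from the coordinates with $u_k>x_k$, without bringing any of them below $x_k$. The result has budget $x_v$, and it has lost at most $bh$ because $f_k'\le b$ on $[x_k,1]$. For the second, take $u$ attaining $H_v(x_v-h)$. Add a total of $h$ to the coordinates with $u_k<x_k$, without bringing any of them above $x_k$. These coordinates have $x_k>0$, so $f_k'\ge a$ on $[0,x_k]$ and the gain is at least $ah$.

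Now let $v$ have children $v'$ and $v''$, and put $G=G_{v,x_v}$ and
\[
\delta_v=\max G-G(x_{v'})=H_v(x_v)-H_{v'}(x_{v'})-H_{v''}(x_{v''}).
\]
Applying~\eqref{eq:slopes} to the two children gives $G(z)-G(x_{v'})\le s(x)\,|z-x_{v'}|$ for all $z\in[0,x_v]$. Suppose that $\delta_v>0$. The derivative of $G$ at $x_{v'}$ in the direction of a maximizer is then positive by concavity, and it is at most $s(x)$ by the last inequality. So $|G'(x_{v'})|\le s(x)$, and Definition~\ref{def:loj} gives $\delta_v\le c\,s(x)^\beta$. This bound is trivial if $\delta_v=0$. There are fewer than $2K$ internal nodes, and the sum of their $\delta_v$ telescopes to $H_{\mathrm{root}}(1)-F(x)\ge r(x)$.
\end{proof}

\section{Analysis of the algorithm}\label{app:algo}

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
Let $S_k=\sum_tg_k^{(t)}$, $A_i=\sum_t\la g^{(t)},p_i^{(t)}\ra$ and $\varepsilon=Ke^{-\ell}=1/(KT^2)$. By~\eqref{eq:scale}, $|\xi_{ik}|\le3\Lambda\eta\le1/2$. On this range $e^{\xi-\xi^2}\le1+\xi$, because the derivative of $\log(1+\xi)-\xi+\xi^2$ has the sign of $\xi$. Round $t$ therefore multiplies $\sum_kw_{ik}$ by at most
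\[
1+\sum_kp_{ik}^{(t)}\xi_{ik}\le\exp\Bigl(\eta\bigl(\la g^{(t)},p_i^{(t)}\ra-g_i^{(t)}\bigr)\Bigr).
\]
Initially $\sum_kw_{ik}\le1+\varepsilon$, so the final weights satisfy $\log w_{ik}\le\varepsilon+\eta(A_i-S_i)$ for all $i,k$. On the other hand $w_{ii}$ stays equal to $1$, and for $k\ne i$, since $\eta^2n=\ell$,
\[
\log w_{ik}\ge-\ell+\eta(S_k-S_i)-9\Lambda^2\eta^2n\ge\eta(S_k-S_i)-10\Lambda^2\ell .
\]
Comparing the upper and lower bounds gives, for all $i,k$,
\begin{equation}\label{eq:pair}
\eta(S_k-A_i)\le10\Lambda^2\ell\,\mathbf 1\{k\ne i\}+\varepsilon .
\end{equation}
Set $\pi_{ii}=\min(y_i,u_i)$ and, for $k\ne i$, $\pi_{ik}=(y_i-u_i)_+(u_k-y_k)_+/d(u,y)$, with $0/0=0$. This non-negative matrix has row sums $y_i$, column sums $u_k$ and off-diagonal mass $d(u,y)$. Averaging~\eqref{eq:pair} with the weights $\pi_{ik}$ yields
\[
\eta\sum_t\la g^{(t)},u-q^{(t)}\ra\le10\Lambda^2\ell\,d(u,y)+\varepsilon .
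\]
Divide by $\eta n=\ell/\eta$ and use $\ell\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:near}}

\begin{proof}
Let $u$ minimize the continuous function $r(\cdot)+\theta\,d(\cdot,y)$ on $\DK$. Comparing with $y$ gives $\theta\,d(u,y)\le r(y)$. Let $u_i>0$ and $k\ne i$, and move an amount $h\in(0,u_i]$ from $i$ to $k$. This increases $d(\cdot,y)$ by at most $h$, so by minimality it increases $F$ by at most $\theta h$. Letting $h\to0$ gives $f_k'(u_k)-f_i'(u_i)\le\theta$. Hence $s(u)\le\theta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rec}}

\begin{proof}
Write $\theta=\theta_m$ and $\eta=\eta_m$. Every played allocation $x$ has all its coordinates at least $1/(KT)$. Moving this amount from a resource with the largest derivative to one with the smallest lowers $F$ by at least $s(x)/(KT)$, by concavity. It cannot lower $F$ by more than $D$. Together with~\eqref{eq:scale}, this gives $s(x)\le\min(\Lambda,KTD)$. If $\theta\ge\min(\Lambda,KTD)$, every played allocation thus has gap at most $\omega(\theta)$, and we are done.

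Otherwise $\eta<1/(40\Lambda)$ and $\eta\le\theta<KTD$. So Lemma~\ref{lem:weights} applies, and its last term is at most $D/T$. Work conditionally on the observations made before the epoch, so that the anchor $y$ is fixed, and let $u$ be given by Lemma~\ref{lem:near}. Then
\begin{equation}\label{eq:lin}
2^{-m}\sum_t\la g^{(t)},u-q^{(t)}\ra\le\frac\theta4\,d(u,y)+\frac DT\le\frac{r(y)}4+\frac DT .
\end{equation}
The point $u'=(1-1/T)u+\bar x/T$ satisfies $r(u')\le\omega(\theta)+D/T$, by convexity of $r$. By concavity of $F$,
\[
r(x^{(t)})\le r(u')+\la\nabla F(x^{(t)}),u'-x^{(t)}\ra
\le\omega(\theta)+\frac DT+\Bigl(1-\frac1T\Bigr)\la\nabla F(x^{(t)}),u-q^{(t)}\ra .
\]
The vector $u-q^{(t)}$ is determined before round $t$, so replacing $\nabla F(x^{(t)})$ by $g^{(t)}$ does not change the expectation of the last term. Averaging over the epoch, taking expectations and using~\eqref{eq:lin}, we obtain $\rho_m\le\omega(\theta)+2D/T+\E r(y)/4$. Finally $\E r(y)\le\rho_{m-1}$, by convexity of $r$ if $m\ge1$ and by definition of $D$ if $m=0$.
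\end{proof}

\subsection{Proof of Theorem~\ref{th:main} with $\beta>2$}\label{app:large}

\begin{proof}
Let $N=B\,(2Kc/L)^{2/\beta}$. Lemma~\ref{lem:tree} reads $\omega(\theta_m)\le L\min\bigl(1,(N/2^m)^{\beta/2}\bigr)$. Splitting the sum at $N$ leaves two geometric series:
\[
\Omega\le L\sum_{2^m\le N}2^m+LN\sum_{2^m>N}\Bigl(\frac{2^m}N\Bigr)^{1-\beta/2}
\le2LN+\frac{LN}{1-2^{1-\beta/2}}\le\frac{3LN}{1-2^{2/\beta-1}} .
\]
The last step uses $\beta/2+2/\beta\ge2$. Since $LN\le2BK\,c^{2/\beta}L^{1-2/\beta}$, the bound follows from~\eqref{eq:master}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} with $\beta\le2$}\label{app:small}

\begin{proof}
By Lemma~\ref{lem:tree} and the concavity of $n\mapsto n^{1-\beta/2}$,
\[
\Omega\le2Kc\,B^{\beta/2}\sum_{m=0}^M(2^m)^{1-\beta/2}\le2Kc\,B^{\beta/2}(M+1)^{\beta/2}(2T)^{1-\beta/2}.
\]
Since $M+1\le3\log T$, inequality~\eqref{eq:master} gives $\E R(T)\le44\,cK\,\bigl(3B\log(T)/T\bigr)^{\beta/2}$.
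\end{proof}

\end{document}
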